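\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\operatorname{E}}
\newcommand{\tv}{\operatorname{tv}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\I}{\mathcal I}
\newcommand{\cB}{\mathcal B}
\newcommand{\RR}{\mathbb R}

\title{Partial Fusion and Efficient Empirical Likelihood Inference\\ over Heterogeneous Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Decentralized empirical likelihood links local Lagrange multipliers by a fused lasso penalty, which has been taken large enough to reproduce the pooled analysis of identically distributed data. This article considers nodes that share a parameter and a moment condition, have otherwise different distributions, and may hold one observation each. We assume a smooth estimating function of fixed dimension, bounded moments of all orders, nondegenerate variances, and identification by the pooled moments.

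We show that complete fusion can be relaxed at no asymptotic cost in coverage or size. Let $N$ be the total sample size and fix $\gamma>0$. On every connected network and for every penalty of at least $N^{1/3+\gamma}$, the profile ratio is asymptotically stochastically no larger than chi-squared. Its confidence region asymptotically fits inside a translate of the pooled region, and it is efficient when the optimal weights vary little enough along the network. The limit need not be chi-squared, and the proof rests on Gromov's waist inequality. The exponent $1/3$ cannot be replaced by one below $1/4$.

We also determine, on every connected network, how much heterogeneity is compatible with efficiency. A bound on the total variation of the optimal weights permits efficient inference if and only if the largest number of nodes whose degrees sum to at most that bound is $o(N)$. Sufficiency is proved with a split-sample empirical likelihood, and necessity holds already for a normal mean.
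\end{abstract}

\section{Introduction}

Data collected by sensors, clinics or personal devices often stay where they were recorded, and each holder communicates only with a few neighbors. Such networks tend to have many nodes with few observations each. The nodes also differ in noise level, design and population, even when they measure the same quantity. An analysis that treats all observations alike can then waste most of the available information.

Empirical likelihood (Owen, 1988; Qin and Lawless, 1994) is attractive here because it needs only a moment condition and no separate variance estimate. Distributed versions with a central machine were developed by Zhou, She and Song (2023) and Wang, Du and Sheng (2024). Du and Wang (2024) removed the central machine. They gave each node its own Lagrange multiplier and penalized the differences between neighbors. For $K$ nodes with $n$ identically distributed observations each, they showed that a penalty much larger than $K\sqrt{n\log K}$ makes all multipliers coincide near the true parameter. Their statistic then equals the pooled one and inherits Wilks' theorem.

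When the nodes differ, the pooled statistic is no longer the right target, since efficiency requires a different weight at each node (Chamberlain, 1987). Distributed methods that exploit this, such as those of Duan, Ning and Chen (2022) and Gu and Chen (2023), rely on growing local sample sizes. Efficient empirical likelihood for conditional moment restrictions (Donald, Imbens and Newey, 2003; Kitamura, Tripathi and Ahn, 2004) uses a sieve or a kernel in an observed covariate. On a network, a natural alternative is to lower the penalty and let the multipliers fuse only in part.

The difficulty is that the fused groups are then chosen by the noise. Every population multiplier is zero at the true parameter, so there is no true partition to recover. The groups remain random in the limit, change with the parameter, and may grow in number. Penalties on multipliers also occur in high-dimensional empirical likelihood (Shi, 2016; Chang, Tang and Wu, 2018), where inference proceeds through moment selection and bias correction. We instead calibrate the penalized ratio itself.

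This article makes two contributions, under the regularity conditions of Section 2.

First, we analyze the objective of Du and Wang (2024) without assuming that fusion is complete. Let $N$ be the total sample size. For every connected network and every penalty of at least $N^{1/3+\gamma}$, the usual chi-squared critical value gives at least nominal asymptotic coverage. The resulting region is asymptotically no larger than the pooled one. This requires no similarity between neighbors. If neighbors are sufficiently similar, the ratio is asymptotically chi-squared and the inference is efficient, even with one observation per node. The main tool is an exact inequality for Gaussian likelihood ratios with an even convex penalty, which we derive from the waist inequality of Gromov (2003).

Second, we ask how different the nodes can be before no method is efficient. Measuring heterogeneity by the total variation of the optimal weights, we obtain a necessary and sufficient condition on every connected network. It involves the network only through its degree sequence. The necessity is proved for a normal mean, and the sufficiency for general estimating equations.

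Section 2 presents the results on partial fusion. Section 3 gives the degree condition and an algorithm that attains it. Examples are in Section 4, limitations in Section 5, and all proofs in the Appendix.

\section{Methodology and Asymptotic Properties}

Consider an undirected network with $K\ge2$ nodes and edge set $\mathcal E$. Node $i$ stores $n_i\ge1$ observations $X_{i,j}$ with law $P_i$, and $N=\sum_i n_i$. Let $g(X;\theta)\in\RR^r$ be an estimating function, with $\theta$ in a compact convex set $\Theta\subset\RR^p$. Dots denote derivatives in $\theta$, and $\|\cdot\|$ is the Euclidean or Frobenius norm. For a vector- or matrix-valued function $H$ on the nodes, put
\[
V(H)=\sum_{\{i,i'\}\in\mathcal E}\|H_i-H_{i'}\|.
\]
For $\eta\in[0,\infty]$ and $\Lambda=(\lambda_1,\ldots,\lambda_K)$, define
\begin{equation}\label{T}
T_\eta(\theta)=\sup_{\Lambda}\Big[2\sum_{i=1}^K\sum_{j=1}^{n_i}\log\{1+\lambda_i^\top g(X_{i,j};\theta)\}-\eta V(\Lambda)\Big],
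\end{equation}
where $\log u=-\infty$ for $u\le0$ and $\infty\cdot0=0$. This is the convex problem of Du and Wang (2024). We keep the penalty in the value of the statistic, which makes no difference under complete fusion. The pooled statistic is $T_\infty$.

Let $\widehat\theta_\eta$ minimize $T_\eta$ over $\Theta$. For a fixed $k\times p$ matrix $R$ of rank $k$, the profile ratio for $\beta=R\theta$ is
\[
W_\eta(\beta)=\inf_{\theta\in\Theta:\,R\theta=\beta}T_\eta(\theta)-T_\eta(\widehat\theta_\eta).
\]

Limits are taken as $N\to\infty$, with $g$ and $\Theta$ fixed. The network, the $n_i$, the $P_i$, the true value $\theta_0$ and the nonrandom penalty $\eta$ may depend on $N$. Positive constants $c$ and $C$ do not.

\begin{assumption}\label{a1}
The network is connected, the observations are independent, and $\E_{P_i}g(X;\theta_0)=0$ for every $i$. The distance from $\theta_0$ to the boundary of $\Theta$ is at least $c$.
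\end{assumption}

\begin{assumption}\label{a2}
The function $g$ is twice continuously differentiable in $\theta$. The envelope $M(x)=\sup_{\theta\in\Theta}(\|g\|+\|\dot g\|+\|\ddot g\|)(x;\theta)$ satisfies $\sup_{N,i}\E_{P_i}M(X)^q<\infty$ for every $q\ge1$.
\end{assumption}

\begin{assumption}\label{a3}
For every $i$, $\Sigma_i=\E_{P_i}\{g(X;\theta_0)g(X;\theta_0)^\top\}\succeq cI_r$. Moreover,
\[
\Big\|N^{-1}\sum_i n_i\E_{P_i}g(X;\theta)\Big\|\ge c\|\theta-\theta_0\|\qquad(\theta\in\Theta).
\]
\end{assumption}

Write $G_i=\E_{P_i}\dot g(X;\theta_0)$. The optimal weight of node $i$ is $A_i=\Sigma_i^{-1}G_i$. The pooled and the efficient information matrices are
\[
\I_0=\Big(\sum_in_iG_i\Big)^\top\Big(\sum_in_i\Sigma_i\Big)^{-1}\Big(\sum_in_iG_i\Big),
\qquad
\I_*=\sum_in_iG_i^\top\Sigma_i^{-1}G_i .
\]
They satisfy $cNI_p\preceq\I_0\preceq\I_*\preceq CNI_p$. The matrix $\I_*$ is the sum of the semiparametric information bounds of the nodes. We call an estimator \emph{efficient} if $\I_*^{1/2}(\widehat\theta-\theta_0)\overset d\to\mathcal N(0,I_p)$. For $\bullet\in\{0,*\}$, define the ellipsoids
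\[
E_\bullet(t)=\{b\in\RR^k:\ b^\top(R\I_\bullet^{-1}R^\top)^{-1}b\le t\}.
\]

\begin{theorem}\label{main}
Suppose Assumptions \ref{a1}--\ref{a3} hold and, for some fixed $\gamma>0$,
\begin{equation}\label{eta}
\max\big(\eta,\ \min_i n_i^{1/2}\big)\ge N^{1/3+\gamma}.
\end{equation}
Then the following hold for all $t>\epsilon>0$.

(a) $\liminf\Pr\{W_\eta(R\theta_0)\le t\}\ge\Pr(\chi^2_k\le t)$.

(b) With probability tending to one,
\[
R\widehat\theta_\eta+E_*(t-\epsilon)\ \subset\ \{\beta:W_\eta(\beta)\le t\}\ \subset\ R\widehat\theta_\eta+E_0(t+\epsilon).
\]

(c) $\liminf\Pr\{R(\widehat\theta_\eta-\theta_0)\in E_0(t)\}\ge\Pr(\chi^2_k\le t)$.

For $\eta=\infty$, the probabilities in (a) and (c) converge to their lower bounds, and (b) holds with $E_0$ on both sides.
\end{theorem}

Among the penalties allowed by \eqref{eta}, complete fusion therefore gives asymptotically the largest region and the lowest coverage. By (c) with $k=1$, it also gives the least concentrated estimator of every linear contrast. If each node has at least $N^{2/3+2\gamma}$ observations, the theorem covers all $\eta\in[0,\infty]$.

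The next theorem gives a condition under which the inner ellipsoid in (b) is attained.

\begin{theorem}\label{eff}
Under the conditions of Theorem \ref{main}, suppose there are nonrandom $r\times p$ matrices $H_i$ with
\begin{equation}\label{smooth}
\sum_in_i\|A_i-H_i\|^2=o(N),\qquad \eta V(H)=o(N^{1/2}).
\end{equation}
Then $\widehat\theta_\eta$ is efficient and $W_\eta(R\theta_0)\overset d\to\chi^2_k$. Moreover,
\[
T_\eta(\theta)-T_\eta(\widehat\theta_\eta)=(\theta-\widehat\theta_\eta)^\top\I_*(\theta-\widehat\theta_\eta)+o_p(1)
\]
uniformly on $\|\theta-\theta_0\|\le CN^{-1/2}$, for every $C$.
\end{theorem}

The procedure does not use the $H_i$. For identically distributed data, \eqref{smooth} holds with $H=A$ for every $\eta$, so Wilks' theorem for the profile ratio needs only \eqref{eta}.

Both theorems rest on two lemmas. The first is exact and holds in every dimension. Let $J:\RR^m\to[0,\infty]$ be even, convex and lower semicontinuous, with $J(0)=0$. Suppose $J$ is invariant under translations along a subspace whose orthogonal projector is $\Pi$. Let $B$ be an $m\times p$ matrix with $B^\top\Pi B\succ0$, and define
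\begin{equation}\label{Q}
\begin{aligned}
Q(z)&=\max_x\{2x^\top z-\|x\|^2-J(x)\},\\
\Delta(z)&=\min_{R\delta=0}Q(z+B\delta)-\min_{\delta\in\RR^p} Q(z+B\delta).
\end{aligned}
\end{equation}

\begin{lemma}\label{gauss}
(a) The function $Q$ is differentiable and, for all $z$ and $w$,
\[
\|\Pi w\|^2\le Q(z+w)-Q(z)-w^\top\nabla Q(z)\le\|w\|^2 .
\]
(b) If $z\sim\mathcal N(0,I_m)$, then $\Pr\{\Delta(z)\le t\}\ge\Pr(\chi^2_k\le t)$ for all $t>0$.
\end{lemma}

Symmetry matters in (b): the analogous bound for likelihood ratios under nonnegativity constraints is false in general (Batlle et al., 2023). A penalty on multipliers has the required symmetry because the true moments are zero, however different the nodes are.

To apply the lemma, take $m=Kr$ and
\begin{equation}\label{white}
x_i=(n_i\Sigma_i)^{1/2}\lambda_i,\qquad J(x)=\eta V(\Lambda),\qquad B_i=(n_i\Sigma_i)^{1/2}A_i,
\end{equation}
with $B$ obtained by stacking the $B_i$. Let $\Pi$ project onto the vectors $x$ that correspond to constant $\Lambda$. Then $B^\top\Pi B=\I_0$ and $B^\top B=\I_*$.

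\begin{lemma}\label{approx}
Under the conditions of Theorem \ref{main}, there are radii $\rho\to0$ with $N^{1/2}\rho\to\infty$, and a vector $z\sim\mathcal N(0,I_{Kr})$ coupled with the data, such that
\[
\sup_{\|\delta\|\le\rho}|T_\eta(\theta_0+\delta)-Q(z+B\delta)|\overset p\to0,
\qquad
\inf_{\|\theta-\theta_0\|>\rho}T_\eta(\theta)-T_\eta(\theta_0)\overset p\to\infty .
\]
\end{lemma}

A polynomial lower bound such as \eqref{eta} cannot be dispensed with.

\begin{theorem}\label{fail}
For every $a\in(0,1/4)$ there is a sequence of path networks with identically distributed data, satisfying Assumptions \ref{a1}--\ref{a3} with $p=r=1$, $n_i=n$ and $\eta=n^{1/2}\asymp N^a$, for which $W_\eta(\theta_0)\overset p\to\infty$ when $R=1$.
\end{theorem}

The cause resembles the many-moment bias of the generalized method of moments (Newey and Smith, 2004). The penalty is not invariant under rescaling of $g$, so it favors parameter values at which $g$ has small variance.

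\section{Algorithm}

Condition \eqref{smooth} concerns one statistic. We now ask what any method can achieve when it is known only that $V(A)\le v_N$.

Let $d_i$ be the degree of node $i$, and let $d_{(1)}\le\cdots\le d_{(K)}$ be the ordered degrees. For $v\ge0$, define
\[
D(v)=\max\{0\le j\le K:\ d_{(1)}+\cdots+d_{(j)}\le v\}.
\]
We show that efficient inference is possible exactly when
\begin{equation}\label{degree}
D(v_N)=o(N).
\end{equation}

\subsection{The Block Weighting Method}

The method uses multipliers of the form $\widehat A_{\cB}b$. Here $\widehat A_{\cB}$ is a weight estimated within a small block $\cB$, and only the vector $b\in\RR^p$ is fused across the network. Estimating the weights from a vanishing fraction of the sample is a classical device (Bickel, 1982). What is specific to networks is the choice of blocks.

\medskip
\noindent\textbf{Algorithm 1.} The inputs are an integer $\ell\le N$ and a fixed constant $C_0\ge1+\max_i\|G_i\|/c$, with $c$ as in Assumption \ref{a3}.
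\begin{enumerate}
\item Node $i$ marks $\min(\ell,d_i)$ of its edges, chosen uniformly at random.
\item In each component of the marked graph, list the observations node by node in depth-first order. Cut the list into consecutive blocks with sizes in $[\ell,2\ell)$.
\item Declare each observation a pilot independently with probability $\ell^{-1/2}$. Let $\widetilde\theta$ minimize the norm of the sum of $g(X;\theta)$ over all pilots.
\item In each block put $\widehat A_{\cB}=(\sum gg^\top)^{-1}\sum\dot g$, summing over its pilots at $\widetilde\theta$. Use $\widehat A_{\cB}=0$ if the inverse does not exist or the norm exceeds $C_0$.
\item For each remaining observation $X_s$, in block $\cB$, put $h_s(\theta)=\widehat A_{\cB}^\top g(X_s;\theta)$. Return
\[
S(\theta)=2\sup_{b\in\RR^p}\sum_s\log\{1+b^\top h_s(\theta)\},\qquad
\check\theta=\widehat\theta_\infty-\Big\{\sum_s\dot h_s(\widehat\theta_\infty)\Big\}^{-1}\sum_sh_s(\widehat\theta_\infty).
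\]
\end{enumerate}

The sums in Step 4 can be passed along the depth-first tour. The statistic $S$ is a completely fused problem of the form \eqref{T}, with $h_s$ in place of $g$.

\begin{theorem}\label{upper}
Suppose Assumptions \ref{a1}--\ref{a3} and \eqref{degree} hold. Choose $\ell\to\infty$ with $\ell^2\{D(v_N)+1\}=o(N)$. There is a matrix $\I_1$, depending on the blocks and satisfying $\I_0\preceq\I_1\preceq\I_*$, such that
\[
\I_1^{1/2}(\check\theta-\theta_0)\overset d\to\mathcal N(0,I_p),\qquad
S(\theta)=(\theta-\check\theta)^\top\I_1(\theta-\check\theta)+o_p(1),
\]
uniformly on $\|\theta-\theta_0\|\le CN^{-1/2}$ for every $C$. In particular, $S(\theta_0)\overset d\to\chi^2_p$. If in addition $V(A)\le v_N$, then $\I_1=\I_*+o_p(N)$ and $\check\theta$ is efficient.
\end{theorem}

Thus, if the assumed bound $v_N$ is wrong, the inference remains valid and retains at least the pooled information.

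\subsection{Necessity of the Degree Condition}

\begin{theorem}\label{lower}
Fix any sequence of connected networks, local sample sizes and bounds $v_N$ for which \eqref{degree} fails. Let $g(x;\theta)=x-\theta$ and $\Theta=[-1,1]$. No sequence of estimators, even with access to all data, is efficient along every sequence of models
\[
P_i=\mathcal N(\theta_0,\sigma_i^2),\qquad \sigma_i^2\in\{1,2\},\qquad |\theta_0|\le1/2,\qquad V(A)\le v_N .
\]
\end{theorem}

If the average local sample size diverges, however slowly, then $D(v_N)\le K=o(N)$, so no similarity between nodes is needed. If it stays bounded and the network is regular, \eqref{degree} reads $v_N=o(|\mathcal E|)$. Neither the diameter nor the spectral gap enters the condition.

\section{Examples}

\textbf{Case 1: one observation per node.} On a path, let $g(x;\theta)=x-\theta$, and let the observation at node $i$ have variance $\sigma^2(i/K)$ and uniformly bounded moments. Suppose $\sigma^2$ is Riemann integrable and bounded away from zero. Take any $\eta$ with $N^{1/3+\gamma}\le\eta=o(N^{1/2})$, for instance $\eta=N^{2/5}$.

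Step functions with a slowly growing number of steps verify \eqref{smooth}. Hence the partially fused interval is efficient, and the pooled interval is longer by the asymptotic factor
\[
\Big(\int_0^1\sigma^2\int_0^1\sigma^{-2}\Big)^{1/2},
\]
which can be arbitrarily large. The same argument applies to a Riemann integrable variance profile on a $2^j\times2^j$ grid, if the penalty is placed on the edges of the Hilbert curve.

\medskip\noindent
\textbf{Case 2: a limit that is not chi-squared.} Take $K=2$, $n_1=n_2=n$, $p=r=1$, $\Sigma_1=\Sigma_2=1$, $G_1=1$, $G_2=0$ and $\eta=2n^{1/2}$. Then $Q(z)$ is the squared distance from $z$ to the segment joining $(1,-1)$ and $(-1,1)$. By the proof of Theorem \ref{main}, $W_\eta(\theta_0)$ converges in law to
\[
\Delta(z)=Q(z)-(|z_2|-1)_+^2,\qquad z\sim\mathcal N(0,I_2).
\]
The zero set $\mathcal Z$ of $\Delta$ is the segment, continued by vertical rays going up from $(-1,1)$ and down from $(1,-1)$. The proof of Lemma \ref{gauss} gives $\Delta(z)\le\dist(z,\mathcal Z)^2$ and $\E\dist(z,\mathcal Z)^2\le1$. At $z=(1,2)$, the first inequality reads $7/2<4$. By continuity, $\E\Delta(z)<1$. Thus Theorem \ref{main}(a) cannot be stated as an equality.

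\section{Discussion}

The fused penalty was introduced to compute the pooled empirical likelihood. On a heterogeneous network it also has a statistical use: above the level \eqref{eta}, lowering it preserves chi-squared calibration and can recover the information that pooling discards. The degree condition \eqref{degree} marks the limit of such recovery for all methods.

The results have several limitations. We have not determined whether Theorem \ref{main} holds for exponents between $1/4$ and $1/3$. The full range \eqref{degree} is attained by Algorithm 1, and we do not claim it for $T_\eta$. The moment condition must hold at each node, and not merely on average. Nonsmooth estimating functions, such as those for quantiles, are not covered. Finally, the results for empirical likelihood are asymptotic, and we have not studied finite-sample performance numerically.

\appendix
\section{Proof of the Main Results}

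Besides standard facts, we use two published theorems.

\medskip\noindent
\textbf{Waist inequality for odd maps} (Gromov, 2003; in this form, Akopyan and Karasev, 2020). If $k\le m$, the map $f:\RR^m\to\RR^k$ is odd and continuous, and $z\sim\mathcal N(0,I_m)$, then
\[
\Pr\big[\dist\{z,f^{-1}(0)\}^2\le t\big]\ge\Pr(\chi_k^2\le t)\qquad(t>0).
\]
For $k=1$ this follows from the Gaussian isoperimetric inequality.

\medskip\noindent
\textbf{Strong approximation} (Zaitsev, 2001; see also Zaitsev, 2013). Let $\xi_1,\ldots,\xi_N$ be independent centered vectors in $\RR^r$ with $\|\xi_s\|\le b$, where $b\ge1$, and $cI_r\preceq\operatorname{cov}(\xi_s)\preceq CI_r$. They can be coupled with independent centered Gaussian vectors $Y_s$ having the same covariances so that
\[
\max_{j\le N}\Big\|\sum_{s\le j}(\xi_s-Y_s)\Big\|=O_p(b\log N),
\]
with constants depending only on $r$, $c$ and $C$.

\subsection{Proof of Theorem \ref{main}}

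Use the notation \eqref{white} and the coupling of Lemma \ref{approx}. Let $\widehat\delta$ minimize $Q(z+B\delta)$, and let $\widetilde\delta$ minimize it subject to $R\delta=0$. By Lemma \ref{gauss}(a),
\begin{equation}\label{sand}
(\delta-\widehat\delta)^\top\I_0(\delta-\widehat\delta)\le Q(z+B\delta)-Q(z+B\widehat\delta)\le(\delta-\widehat\delta)^\top\I_*(\delta-\widehat\delta).
\end{equation}
At $\delta=0$, the middle term is $O_p(1)$ by Lemma \ref{gauss}(b) with $R=I_p$. It is no larger at $\widetilde\delta$. Hence $\widehat\delta$ and $\widetilde\delta$ are $O_p(N^{-1/2})$, and both lie in the ball of radius $\rho$ with probability tending to one.

By Lemma \ref{approx}, with probability tending to one, every $\theta$ with $T_\eta(\theta)\le T_\eta(\theta_0)+t+1$ lies within $\rho$ of $\theta_0$. On that ball $T_\eta$ and $Q$ differ by $o_p(1)$. Together with \eqref{sand}, this gives
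\begin{equation}\label{transfer}
\widehat\theta_\eta-\theta_0=\widehat\delta+o_p(N^{-1/2}),\qquad W_\eta(R\theta_0)=\Delta(z)+o_p(1).
\end{equation}
Part (a) now follows from Lemma \ref{gauss}(b) and the continuity of the chi-squared distribution.

The image under $R$ of $\{\delta:\delta^\top\I_\bullet\delta\le t\}$ is $E_\bullet(t)$. Thus \eqref{sand}, \eqref{transfer} and the same localization give (b). Part (c) follows from (a) and the second inclusion in (b) on letting $\epsilon\downarrow0$.

If $\eta=\infty$, then $Q(z)=\|\Pi z\|^2$. The first inequality in \eqref{sand} is then an equality, and $\widehat\delta\sim\mathcal N(0,\I_0^{-1})$. This proves the last assertion. \qed

\subsection{Proof of Theorem \ref{eff}}

Let $x(z)$ be the maximizer in \eqref{Q}, and put $e(z)=z-x(z)$. Since $x(\cdot)$ is the proximal map of the even function $J/2$, the map $e$ is odd and $1$-Lipschitz, and $2e(z)\in\partial J\{x(z)\}$. In \eqref{white}, $J$ is also positively homogeneous. Therefore $2|w^\top e(z)|\le J(w)$ for all $w$ and $z$.

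Let $\widetilde B$ have blocks $(n_i\Sigma_i)^{1/2}H_i$. By \eqref{smooth},
\[
\sup_z\|\widetilde B^\top e(z)\|\le\eta V(H)/2=o(N^{1/2}),\qquad \|B-\widetilde B\|=o(N^{1/2}).
\]
The vector $(B-\widetilde B)^\top e(z)$ has mean zero by oddness. Its variance is $o(N)$ by the Gaussian Poincar\'e inequality. Replacing $z$ by $z+B\delta$ changes it by at most $\|B-\widetilde B\|\,\|B\delta\|$. Since $\nabla Q(z)=2z-2e(z)$, we obtain
\[
\nabla_\delta Q(z+B\delta)=2B^\top z+2\I_*\delta+o_p(N^{1/2})
\]
uniformly on $\|\delta\|\le CN^{-1/2}$, for every $C$.

As $\widehat\delta=O_p(N^{-1/2})$, it follows that $\widehat\delta=-\I_*^{-1}B^\top z+o_p(N^{-1/2})$, where $B^\top z\sim\mathcal N(0,\I_*)$. Integrating the gradient shows that the second inequality in \eqref{sand} is an equality up to $o_p(1)$ on these balls. Since also $\widetilde\delta=O_p(N^{-1/2})$,
\[
\Delta(z)=(R\widehat\delta)^\top(R\I_*^{-1}R^\top)^{-1}R\widehat\delta+o_p(1)\overset d\to\chi^2_k .
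\]
Lemma \ref{approx} and \eqref{transfer} complete the proof. \qed

\subsection{Proof of Lemma \ref{gauss}}

(a) The maximizer $x(z)$ in \eqref{Q} is the proximal map of $J/2$. It is unique and $1$-Lipschitz, and $\nabla Q=2x$. This gives the upper bound. Translation invariance of $J$ gives $Q(z)=\|\Pi z\|^2+Q(z-\Pi z)$. The last term is convex in $z$, which gives the lower bound.

(b) By (a), the function $\delta\mapsto Q(z+B\delta)$ is strongly convex, and its gradient is Lipschitz in $z$. Its minimizer $\widehat\delta(z)$ is therefore unique and continuous in $z$. It is odd because $Q$ is even. Put $f(z)=R\widehat\delta(z)$. We claim that
\begin{equation}\label{distance}
\Delta(z)\le\dist\{z,f^{-1}(0)\}^2 .
\end{equation}
Take $z'$ with $f(z')=0$, and set $y=z'+B\widehat\delta(z')$ and $w=z-z'$. Then $B^\top\nabla Q(y)=0$. Convexity gives, for every $\delta$,
\[
Q(z+B\delta)\ge Q(y)+w^\top\nabla Q(y).
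\]
On the other hand, $\widehat\delta(z')$ satisfies the constraint $R\delta=0$. By (a),
\[
\min_{R\delta=0}Q(z+B\delta)\le Q(y+w)\le Q(y)+w^\top\nabla Q(y)+\|w\|^2 .
\]
Subtracting gives $\Delta(z)\le\|z-z'\|^2$, which proves \eqref{distance}. The waist inequality applied to $f$ finishes the proof. \qed

\subsection{Proof of Lemma \ref{approx}}

We may assume $\gamma\le1/6$. Put
\[
\tau=\min\big\{\max(\eta,\min_in_i^{1/2}),\,N^{1/2}\big\},\qquad \nu=N^{\gamma/10},\qquad \rho=\nu^4/\tau .
\]
Then $N^{1/3+\gamma}\le\tau\le N^{1/2}$, $\rho\to0$ and $N^{1/2}\rho\to\infty$. Constants below may depend on $\gamma$, and $N$ is taken large.

Order the nodes by a depth-first search, and list the observations node by node as $X_1,\ldots,X_N$. A quantity indexed by nodes, such as $\lambda_i$ or $\Sigma_i$, is also indexed by the observations $s$ at that node. For a sequence $\psi$, write
\[
\tv(\psi)=\sum_{s<N}\|\psi_{s+1}-\psi_s\|,\qquad\|\psi\|_1=\sum_s\|\psi_s\|,\qquad\|\psi\|_\infty=\max_s\|\psi_s\|.
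\]
Suppose $\psi$ is constant within nodes. The search crosses each edge at most twice, so $\tv(\psi)\le2V(\psi)$, as in Padilla et al.\ (2018). Also $\tv(\psi)\le2\|\psi\|_1/\min_in_i$. Using the first bound if $\tau\le\eta$ and the second otherwise, we get
\begin{equation}\label{dfs}
\tau\tv(\psi)\le2\eta V(\psi)+2\|\psi\|_1/\tau .
\end{equation}

\emph{Step 1: a good event.} Write $Z_s=g(X_s;\theta_0)$ and $\dot g_s=\dot g(X_s;\theta_0)$. There are independent $Y_s\sim\mathcal N(0,\Sigma_s)$ such that the following hold with probability tending to one:
\begin{enumerate}
\item[(i)] $\max_sM(X_s)\le\nu$;
\item[(ii)] $\|\sum_{s\in I}\xi_s\|\le\nu|I|^{1/2}$ for every interval $I$, where $\xi_s$ is any of the four sequences $Z_s$, $Y_s$, $\dot g_s-G_s$ and $Z_sZ_s^\top-\Sigma_s$;
\item[(iii)] $\sup_\theta\|\sum_s\{g(X_s;\theta)-\E g(X_s;\theta)\}\|\le\nu N^{1/2}$;
\item[(iv)] $\max_j\|\sum_{s\le j}(Z_s-Y_s)\|\le\nu$.
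\end{enumerate}
Statements (i) and (ii) follow from Assumption \ref{a2}, the Markov and Rosenthal inequalities of sufficiently high order, and a union bound. For (iii), use the same argument on a grid of mesh $1/N$ and interpolate by (i).

For (iv), truncate $Z_s$ at norm $\nu^{1/2}$ and recenter. With probability tending to one, no vector is truncated. The means and covariances change by $O(N^{-3})$. Strong approximation couples the truncated vectors with Gaussian ones, with error $O_p(\nu^{1/2}\log N)$. Multiplying these Gaussian vectors by matrices $I_r+O(N^{-3})$ restores the covariances $\Sigma_s$ at negligible cost.

We work on this event from now on. For each sequence $\xi$ in (ii), every $\psi$, and $0<t\le N^{1/2}$,
\begin{equation}\label{noise}
\Big|\sum_s\langle\xi_s,\psi_s\rangle\Big|\le t\tv(\psi)+C\nu^2t^{-1}\|\psi\|_1 .
\end{equation}
To see this, let $b=\lfloor t^2/(2\nu^2)\rfloor$. If $b=0$, use $\|\xi_s\|\le\nu$. Otherwise split $\{1,\ldots,N\}$ into intervals with lengths in $[b,2b)$. In each interval $I$, sum by parts outward from the index where $\|\psi_s\|$ is smallest. By (ii), the contribution of $I$ is at most
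\[
\nu(2b)^{1/2}\{\tv(\psi|_I)+\|\psi|_I\|_1/b\}.
\]
Summing over the intervals gives \eqref{noise}.

\emph{Step 2: bounds on the multipliers.} Fix $\|\delta\|\le\rho$, put $g_s=g(X_s;\theta_0+\delta)$, and define
\[
f_s(\lambda)=2\log(1+\lambda^\top g_s),\qquad
\widetilde f_s(\lambda)=2\lambda^\top(Y_s+G_s\delta)-\lambda^\top\Sigma_s\lambda .
\]
The supremum of $\sum_sf_s(\lambda_s)-\eta V(\Lambda)$ is $T_\eta(\theta_0+\delta)$. With $\widetilde f_s$ in place of $f_s$, it is $Q(z+B\delta)$, where $z_i$ is $(n_i\Sigma_i)^{-1/2}$ times the sum of the $Y_s$ at node $i$. We show that both problems have maximizers satisfying
\begin{equation}\label{apriori}
\|\Lambda\|_\infty\le C\nu^6/\tau,\qquad\tv(\Lambda)\le C\nu^{10}N/\tau^3 .
\end{equation}

First maximize the empirical objective over the compact set $\|\Lambda\|_\infty\le\nu^{-2}$. On this set $u_s=\lambda_s^\top g_s$ satisfies $|u_s|\le1/2$. Let $\Lambda$ be a maximizer. As in Moser (1960), we test it against its own powers
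\[
\psi_s=\|\lambda_s\|^{\kappa-1}\lambda_s,\qquad\kappa\ge1\text{ fixed}.
\]
The Jacobian of $\lambda\mapsto\|\lambda\|^{\kappa-1}\lambda$ is symmetric, with eigenvalues between $\|\lambda\|^{\kappa-1}$ and $\kappa\|\lambda\|^{\kappa-1}$. Integrating it along a segment gives
\[
(\lambda_i-\lambda_{i'})^\top(\psi_i-\psi_{i'})\ge\kappa^{-1}\|\lambda_i-\lambda_{i'}\|\,\|\psi_i-\psi_{i'}\| .
\]
The point $\Lambda-h\psi$ is feasible for small $h>0$, and it keeps equal multipliers equal. Differentiating at $h=0$ gives $\eta V(\psi)/\kappa\le\sum_s\psi_s^\top\nabla f_s(\lambda_s)$. By \eqref{dfs},
\begin{equation}\label{var}
\frac{\tau}{2\kappa}\tv(\psi)\le\sum_s\psi_s^\top\nabla f_s(\lambda_s)+\|\psi\|_1/\tau .
\end{equation}

Put $a=\nu\rho=\nu^5/\tau$, so that $\|g_s-Z_s\|\le a$. Since $u/(1+u)\le u-2u^2/3$ for $|u|\le1/2$,
\[
\tfrac12\psi_s^\top\nabla f_s(\lambda_s)\le\psi_s^\top Z_s-\tfrac23\psi_s^\top(Z_sZ_s^\top-\Sigma_s)\lambda_s-c\|\lambda_s\|^{\kappa+1}+3a\|\psi_s\| .
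\]
The matrix $\psi_s\lambda_s^\top=\|\psi_s\|^{1/\kappa-1}\psi_s\psi_s^\top$ is a Lipschitz function of $\psi_s$ on the unit ball, and it vanishes at zero. Hence $\tv(\psi\lambda^\top)\le C\tv(\psi)$ and $\|\psi\lambda^\top\|_1\le\|\psi\|_1$.

Apply \eqref{noise} to the two random terms, with $t$ a sufficiently small multiple of $\tau/\kappa$. Then \eqref{var} yields
\begin{equation}\label{moser}
\tau\tv(\psi)+\sum_s\|\lambda_s\|^{\kappa+1}\le C_\kappa a\sum_s\|\lambda_s\|^\kappa .
\end{equation}
By H\"older's inequality,
\[
\Big(\sum_s\|\lambda_s\|^{\kappa+1}\Big)^{1/(\kappa+1)}\le C_\kappa aN^{1/(\kappa+1)} .
\]
Taking $\kappa=10/\gamma$ gives $\|\Lambda\|_\infty\le C\nu a$. Taking $\kappa=1$ gives $\|\Lambda\|_1\le CNa$, and then $\tau\tv(\Lambda)\le CNa^2$ by \eqref{moser}. These are the bounds \eqref{apriori}.

Since $\nu^6/\tau=o(\nu^{-2})$, the added constraint is inactive. By concavity, $\Lambda$ is a global maximizer. For the quadratic problem,
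\[
\tfrac12\psi_s^\top\nabla\widetilde f_s(\lambda_s)\le\psi_s^\top Y_s-c\|\lambda_s\|^{\kappa+1}+Ca\|\psi_s\|,
\]
so the same argument gives \eqref{moser} and \eqref{apriori}.

\emph{Step 3: comparison of the objectives.} For any $\Lambda$ satisfying \eqref{apriori}, we have $|u_s|\le C\nu^7/\tau$. Taylor expansion in $u_s$ and $\delta$ gives
\[
f_s(\lambda_s)-\widetilde f_s(\lambda_s)
=2\lambda_s^\top(Z_s-Y_s)+2\lambda_s^\top(\dot g_s-G_s)\delta-\lambda_s^\top(Z_sZ_s^\top-\Sigma_s)\lambda_s+O(\nu^{21}/\tau^3).
\]
By (iv) and summation by parts, the sum of the first terms is at most
\[
2\nu\{\tv(\Lambda)+\|\Lambda\|_\infty\}\le C\nu^{11}N/\tau^3
\]
in absolute value, where we used $\tau^2\le N$.

For the next two terms, apply \eqref{noise} with $t=\tau$ to $\psi_s=\lambda_s\delta^\top$ and to $\psi_s=\lambda_s\lambda_s^\top$. Both sequences satisfy $\tv(\psi)\le C\nu^{16}N/\tau^4$ and $\|\psi\|_1\le C\nu^{12}N/\tau^2$. These terms therefore contribute at most $C\nu^{16}N/\tau^3$.

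Both objectives have maximizers in the set \eqref{apriori}, and all bounds are uniform in $\delta$. Thus
\[
\sup_{\|\delta\|\le\rho}|T_\eta(\theta_0+\delta)-Q(z+B\delta)|\le C\nu^{21}N/\tau^3\le CN^{-9\gamma/10}.
\]

\emph{Step 4: localization.} By \eqref{dfs} and \eqref{noise} with $t=\tau/4$,
\[
Q(z)\le\sup_\Lambda\Big\{C\nu^2\tau^{-1}\|\Lambda\|_1-c\sum_s\|\lambda_s\|^2\Big\}\le C\nu^4N/\tau^2 .
\]
By Step 3, the same bound holds for $T_\eta(\theta_0)$.

Now let $\|\theta-\theta_0\|>\rho$ and $\bar g=N^{-1}\sum_sg(X_s;\theta)$. Assumption \ref{a3} and (iii) give $\|\bar g\|\ge c\rho$. Use the constant multiplier $\bar g/(2\nu^2)$ in \eqref{T}, together with $\log(1+u)\ge u-u^2$ for $|u|\le1/2$. This gives
\[
T_\eta(\theta)\ge N\|\bar g\|^2/(2\nu^2)\ge c\nu^6N/\tau^2 .
\]
Since $N/\tau^2\ge1$ and $\nu\to\infty$, the second assertion follows. \qed

\subsection{Proof of Theorem \ref{fail}}

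Let $X=\pm1$ with equal probabilities, and take
\[
g(x;\theta)=e^\theta(x-\theta),\qquad\Theta=[-1/2,1/2],\qquad\theta_0=0 .
\]
Let $n\to\infty$, $K=\lceil n^{1/(2a)-1}\rceil$ and $\eta=n^{1/2}$. The assumptions hold, $\eta\asymp N^a$, and $K/N^{1/2}\to\infty$.

Consider $|\theta|\le N^{-1/2}$ and put $y_s=X_s-\theta$. Rescaling the multipliers gives
\[
T_\eta(\theta)=\sup_\Lambda\Big\{2\sum_s\log(1+\lambda_sy_s)-\eta e^{-\theta}V(\Lambda)\Big\}.
\]
With probability tending to one, both signs occur at every node. The maximizer $\Lambda$ then exists and is unique. Write $u_s=\lambda_sy_s$ and $F=\eta e^{-\theta}V(\Lambda)$. The envelope theorem, stationarity under a common shift of the multipliers, and stationarity under their rescaling give
\[
T_\eta'(\theta)=F-2\sum_s\frac{\lambda_s}{1+u_s},\qquad\sum_s\frac{y_s}{1+u_s}=0,\qquad2\sum_s\frac{u_s}{1+u_s}=F .
\]
Since $y_s^2=1-\theta^2-2\theta y_s$,
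\[
\sum_sy_s=\sum_s\frac{\lambda_sy_s^2}{1+u_s}=(1-\theta^2)\sum_s\frac{\lambda_s}{1+u_s}-\theta F .
\]
Hence $T_\eta'(\theta)=\{1+o(1)\}F+O_p(N^{1/2})$, uniformly in $\theta$.

It remains to bound $F$ from below. The function
\[
\varphi_i(\lambda)=n^{-1}\sum_j\frac{y_{i,j}}{1+\lambda y_{i,j}}
\]
is decreasing. Each node has at most two neighbors, so stationarity gives $|\varphi_i(\lambda_i)|\le e^{-\theta}n^{-1/2}$. With $\bar X_i$ the mean at node $i$, we have $\varphi_i(\pm n^{-1/2})=\bar X_i\mp n^{-1/2}+o(n^{-1/2})$ uniformly. Thus $\lambda_i\ge n^{-1/2}$ if $\bar X_i\ge3n^{-1/2}$, and $\lambda_i\le-n^{-1/2}$ if $\bar X_i\le-3n^{-1/2}$.

Split the path into disjoint adjacent pairs. By the central limit theorem and the law of large numbers, with probability tending to one at least $cK$ pairs contain one node of each kind. Each such pair contributes at least one to $F$, for all $\theta$ considered. Therefore
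\[
W_\eta(0)\ge T_\eta(0)-T_\eta(-N^{-1/2})\ge cK/N^{1/2}-O_p(1)\overset p\to\infty .\qquad\qed
\]

\subsection{Proof of Theorem \ref{upper}}

\emph{The blocks.} A marked component containing a node of degree at least $\ell$ has more than $\ell$ nodes. A component with no such node contains every edge at each of its nodes, so it is the whole network. Every component thus has at least $\ell$ observations, and Step 2 of the algorithm is well defined.

For a block $\cB$, put $A_{\cB}=(\sum_{s\in\cB}\Sigma_s)^{-1}\sum_{s\in\cB}G_s$, so that $\|A_{\cB}\|\le C_0-1$. Define
\[
\I_1=\sum_{\cB}\sum_{s\in\cB}A_{\cB}^\top\Sigma_sA_{\cB}=\sum_{\cB}\sum_{s\in\cB}A_{\cB}^\top G_s .
\]
Then
\begin{equation}\label{loss}
\I_*-\I_1=\sum_{\cB}\sum_{s\in\cB}(A_s-A_{\cB})^\top\Sigma_s(A_s-A_{\cB}).
\end{equation}
By least squares, the right side can only increase in the semidefinite order if the $A_{\cB}$ are replaced by other matrices. Using the common matrix $(\sum_s\Sigma_s)^{-1}\sum_sG_s$ shows that $\I_0\preceq\I_1\preceq\I_*$.

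Next replace $A_{\cB}$ by the weight of the first observation in $\cB$. The $A_i$ are bounded, and a depth-first search crosses each edge at most twice. Hence \eqref{loss} gives $\|\I_*-\I_1\|\le C\ell V'(A)$, where $V'$ is the variation over marked edges.

Suppose $V(A)\le v_N$. Let $a_i$ be the average of $\|A_i-A_{i'}\|$ over the neighbors $i'$ of $i$. Then
\[
a_i\le C,\qquad\sum_id_ia_i\le2v_N,\qquad\E V'(A)\le\ell\sum_ia_i .
\]
Write $D=D(v_N)$. The $D$ nodes of smallest degree contribute at most $CD$ to $\sum_ia_i$. If $D<K$, then $v_N<(D+1)d_{(D+1)}$, so the other nodes contribute at most $2v_N/d_{(D+1)}\le2(D+1)$. Consequently,
\[
\E\|\I_*-\I_1\|\le C\ell^2(D+1)=o(N).
\]

\emph{The weights.} The rest of the proof does not use the bound on $V(A)$. It holds along any sequence of partitions with block sizes in $[\ell,2\ell)$, so we condition on the blocks.

Put $\pi=\ell^{-1/2}$. The pilot sum of $g(X_s;\theta)$, divided by $\pi N$, is unbiased for the pooled moment. It has variance $O\{(\pi N)^{-1}\}$ and Lipschitz constant $O_p(1)$ in $\theta$. Its error therefore tends to zero uniformly on $\Theta$, and Assumption \ref{a3} gives $\widetilde\theta-\theta_0\overset p\to0$.

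Within a block, consider the pilot sums of $gg^\top$ and $\dot g$ at $\theta_0$, divided by $\pi|\cB|$. They are unbiased for the block averages of $\Sigma_s$ and $G_s$, with variances $O(\ell^{-1/2})$. Evaluating them at $\widetilde\theta$ changes them by at most $\|\widetilde\theta-\theta_0\|$ times a variable with bounded mean. Since $\widehat A_{\cB}$ is bounded and $\|A_{\cB}\|\le C_0-1$, it follows that
\[
\max_{\cB}\E\|\widehat A_{\cB}-A_{\cB}\|^2\to0 .
\]

\emph{The statistic.} Condition also on the pilot labels and pilot data. The $h_s(\theta_0)$ are then independent and centered, with bounded moments. There are $o_p(N)$ pilots, so the sum of the conditional covariances of the $h_s(\theta_0)$ is $\I_1+o_p(N)$. Lyapunov's theorem gives
\[
U=\I_1^{-1/2}\sum_sh_s(\theta_0)\overset d\to\mathcal N(0,I_p).
\]
By Chebyshev's inequality and Assumption \ref{a2}, uniformly on $\|\theta-\theta_0\|\le CN^{-1/2}$,
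\[
\sum_s\dot h_s(\theta)=\I_1+o_p(N),\qquad\sum_sh_s(\theta)h_s(\theta)^\top=\I_1+o_p(N),\qquad\max_s\|h_s(\theta)\|=o_p(N^{1/2}).
\]
Under these conditions, the standard expansion of the empirical likelihood ratio (Owen, 2001, Chapter 11) gives
\[
S(\theta)=\Big(\sum_sh_s\Big)^\top\Big(\sum_sh_sh_s^\top\Big)^{-1}\sum_sh_s+o_p(1)=\|U+\I_1^{1/2}(\theta-\theta_0)\|^2+o_p(1).
\]
Finally, $\widehat\theta_\infty-\theta_0=O_p(N^{-1/2})$ by Theorem \ref{main}. Hence $\check\theta-\theta_0=-\I_1^{-1/2}U+o_p(N^{-1/2})$, and all assertions follow. \qed

\subsection{Proof of Theorem \ref{lower}}

We embed the problem of Neyman and Scott (1948) in the nodes of low degree and make its nuisance parameters random, as in Bickel and Klaassen (1986).

Along a subsequence, $D=D(v_N)\ge\epsilon N$ for some $\epsilon>0$. At least half of the $D$ nodes of smallest degree have $n_i\le2/\epsilon$. Passing to a further subsequence, we find a fixed integer $n$ and a set $\mathcal S$ of these nodes such that $n_i=n$ on $\mathcal S$ and $n|\mathcal S|/N\to w>0$.

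Put $\sigma_i^2=1$ outside $\mathcal S$. On $\mathcal S$, draw the $\sigma_i^2$ independently and uniformly from $\{1,2\}$. Since $A_i=-\sigma_i^{-2}$, every realization satisfies
\[
V(A)\le\tfrac12\sum_{i\in\mathcal S}d_i\le v_N .
\]
Moreover, $\I_*/N\to1-w/4$ in probability.

Suppose $\widehat\theta$ is efficient along every sequence of models in the theorem. The convergence is then uniform over these models, so it persists after averaging over the variances. In the resulting mixture model, under $\theta_0=hN^{-1/2}$ for any fixed $h$,
\begin{equation}\label{regular}
N^{1/2}(\widehat\theta-\theta_0)\overset d\to\mathcal N\{0,(1-w/4)^{-1}\}.
\end{equation}

The mixture model consists of two independent samples from fixed, smooth location families: the observations outside $\mathcal S$, and the $n$-vectors at the nodes of $\mathcal S$. It is therefore locally asymptotically normal.

The score of a node in $\mathcal S$ is the conditional expectation, given its data, of $\sigma_i^{-2}\sum_j(X_{i,j}-\theta)$. This last variable has variance $3n/4$. Both values of $\sigma_i^2$ have positive conditional probability, so the score has variance $\iota<3n/4$. The limiting information per observation is thus
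\[
1-w+w\iota/n<1-w/4 .
\]
By \eqref{regular}, $\widehat\theta$ is a regular estimator whose limiting variance is smaller than the inverse information. This contradicts the convolution theorem of H\'ajek (1970). \qed

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Akopyan, A. and Karasev, R. (2020). Gromov's waist of non-radial Gaussian measures and radial non-Gaussian measures. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Mathematics 2256. Springer.

Batlle, P., Patil, P., Stanley, M., Owhadi, H. and Kuusela, M. (2023). Optimization-based frequentist confidence intervals for functionals in constrained inverse problems: resolving the Burrus conjecture. arXiv:2310.02461.

Bickel, P. J. (1982). On adaptive estimation. \emph{Ann. Statist.} 10, 647--671.

Bickel, P. J. and Klaassen, C. A. J. (1986). Empirical Bayes estimation in functional and structural models, and uniformly adaptive estimation of location. \emph{Adv. in Appl. Math.} 7, 55--69.

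Chamberlain, G. (1987). Asymptotic efficiency in estimation with conditional moment restrictions. \emph{J. Econometrics} 34, 305--334.

Chang, J., Tang, C. Y. and Wu, T. T. (2018). A new scope of penalized empirical likelihood with high-dimensional estimating equations. \emph{Ann. Statist.} 46, 3185--3216.

Donald, S. G., Imbens, G. W. and Newey, W. K. (2003). Empirical likelihood estimation and consistent tests with conditional moment restrictions. \emph{J. Econometrics} 117, 55--93.

Du, J. and Wang, Q. (2024). Empirical likelihood inference over decentralized networks. arXiv:2401.12836.

Duan, R., Ning, Y. and Chen, Y. (2022). Heterogeneity-aware and communication-efficient distributed statistical inference. \emph{Biometrika} 109, 67--83.

Gromov, M. (2003). Isoperimetry of waists and concentration of maps. \emph{Geom. Funct. Anal.} 13, 178--215.

Gu, J. and Chen, S. X. (2023). Distributed statistical inference under heterogeneity. \emph{J. Mach. Learn. Res.} 24.

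H\'ajek, J. (1970). A characterization of limiting distributions of regular estimates. \emph{Z. Wahrsch. Verw. Gebiete} 14, 323--330.

Kitamura, Y., Tripathi, G. and Ahn, H. (2004). Empirical likelihood-based inference in conditional moment restriction models. \emph{Econometrica} 72, 1667--1714.

Moser, J. (1960). A new proof of De Giorgi's theorem concerning the regularity problem for elliptic differential equations. \emph{Comm. Pure Appl. Math.} 13, 457--468.

Newey, W. K. and Smith, R. J. (2004). Higher order properties of GMM and generalized empirical likelihood estimators. \emph{Econometrica} 72, 219--255.

Neyman, J. and Scott, E. L. (1948). Consistent estimates based on partially consistent observations. \emph{Econometrica} 16, 1--32.

Owen, A. B. (1988). Empirical likelihood ratio confidence intervals for a single functional. \emph{Biometrika} 75, 237--249.

Owen, A. B. (2001). \emph{Empirical Likelihood}. Chapman and Hall/CRC.

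Padilla, O. H. M., Sharpnack, J., Scott, J. G. and Tibshirani, R. J. (2018). The DFS fused lasso: linear-time denoising over general graphs. \emph{J. Mach. Learn. Res.} 18.

Qin, J. and Lawless, J. (1994). Empirical likelihood and general estimating equations. \emph{Ann. Statist.} 22, 300--325.

Shi, Z. (2016). Econometric estimation with high-dimensional moment equalities. \emph{J. Econometrics} 195, 104--119.

Wang, Q., Du, J. and Sheng, Y. (2024). Distributed empirical likelihood inference with or without Byzantine failures. arXiv:2401.12827.

Zaitsev, A. Yu. (2001). Multidimensional version of a result of Sakhanenko in the invariance principle for vectors with finite exponential moments, I--III. \emph{Theory Probab. Appl.} 45--46.

Zaitsev, A. Yu. (2013). The accuracy of strong Gaussian approximation for sums of independent random vectors. \emph{Russian Math. Surveys} 68, 721--761.

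Zhou, L., She, X. and Song, P. X.-K. (2023). Distributed empirical likelihood approach to integrating unbalanced datasets. \emph{Statist. Sinica} 33.

\endgroup
\end{document}
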